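\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\bk}{\mathbf k}
\newcommand{\bbm}{\mathbf m}
\newcommand{\bh}{\mathbf h}
\newcommand{\bj}{\mathbf j}
\newcommand{\bx}{\mathbf x}
\newcommand{\cU}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Identifying Interactions at the Information Limit:\\ An Optimal Non-Adaptive Sparse M\"obius Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
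The M\"obius transform explains a function of $n$ inputs by assigning a score to each set of inputs. Kang et al.\ showed that $K=\poly(n)$ randomly placed coefficients of degree at most $t=\Theta(n^\alpha)$, $\alpha\le 0.409$, can be recovered from $O(Kt\log n)$ non-adaptive samples. Their guarantee extends to a fixed noise level when all coefficients have the same magnitude. Later adaptive algorithms have the same sample complexity, a factor $\log K$ above the known lower bound. We close this gap for random supports. If every non-zero coefficient has magnitude at least $\rho$ and every sample carries independent noise of variance $\sigma^2\ge0$, then
\[
O\!\left(\frac{Kt\log n}{\log\left(1+K\min\{1,\rho^2/\sigma^2\}\right)}\right)
\]
non-adaptive samples suffice, with polynomial-time decoding. This holds for every $\alpha\in(0,1)$ and for real coefficients of unbounded dynamic range. We prove a matching non-adaptive lower bound at every noise level. For $K=n^{\Theta(1)}$ the sample complexity is $\Theta(Kt)$, even with noise variance $K^{0.99}\rho^2$. Randomness of the support can be replaced by a deterministic condition on overlaps. For polynomially many uniform interactions of unrestricted degree, we also reduce the noiseless sample complexity from $O(Kn)$ to the optimal $\Theta(Kn/\log K)$, with a decoder that is not polynomial time.
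\end{abstract}

\section{Introduction}

To learn which inputs of a model act together, one can mask some inputs, run the model, and compare the outputs. The M\"obius transform turns these outputs into one coefficient for each group of inputs, and scores such as the Shapley value are weighted sums of these coefficients \cite{grabisch}. Each sample costs an inference, or even a training run. We therefore want few samples, all chosen in advance so that they can be evaluated in parallel.

Kang, Erginbas, Butler, Pedarsani and Ramchandran \cite{kang} gave such an algorithm for sparse transforms, called SMT. It hashes the $K$ non-zero coefficients into bins and locates each isolated coefficient by group testing. A group test returns one bit, so SMT spends about one sample per bit needed to describe the support. Yet a sample is a sum of up to $K$ coefficients, and it could carry about $\log K$ bits. Can an efficient algorithm extract that much from every sample?

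We show that it can for low-degree interactions. Our algorithm uses isolation only to learn a short \emph{tag} for each interaction. All other information comes from samples that many interactions share. The tags tell the decoder how to weight these samples and in which order to peel the interactions off.

\paragraph{Defining the M\"obius Transform}
We identify a vector in $\{0,1\}^n$ with the subset of $[n]$ on which it equals one. The M\"obius transform of $f:\{0,1\}^n\to\mathbb R$ is the unique $F$ with $f(\bbm)=\sum_{\bk\subseteq\bbm}F(\bk)$. Let $\bk_1,\dots,\bk_K$ be the support of $F$, and put $w_i=F(\bk_i)$. We write $f[D]$ for the value of $f$ when exactly the inputs in $D$ are masked. Then
\begin{equation}\label{eq:mask}
f[D]=\sum_{i=1}^K w_i\,a_i(D),\qquad a_i(D)=\one\{\bk_i\cap D=\emptyset\},\qquad a_i(D\cup D')=a_i(D)\,a_i(D').
\end{equation}

\subsection{Related Works and Applications}

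\textbf{M\"obius Transform.}
Wendler et al.\ \cite{wendler} recover sparse set functions from $O(Kn)$ adaptive samples. SMT is non-adaptive and uses $O(Kn)$ samples for uniform supports and $O(Kt\log n)$ for random low-degree supports \cite[Theorems 5.1 and 5.2]{kang}. The best later bound that we know for growing degree is due to Erginbas, Kang, Polito and Ramchandran \cite{erginbas}. They use $O(Kt\log(n/t))$ adaptive noiseless samples for an arbitrary support, provided that no subset of the coefficients cancels. They also prove a lower bound of $\Omega(Kt\log(n/t)/\log K)$. Fourier methods such as SPEX \cite{spex} work in the parity basis, where a single degree-$t$ M\"obius term has $2^t$ coefficients.

\textbf{Additive Queries.}
Computing $F$ is the same as reconstructing a weighted hypergraph from the total weights of induced subhypergraphs. For constant $t$, Bshouty and Mazzawi \cite{bm}, extending Choi and Kim \cite{ck}, show that $O(K\log n/\log K)$ non-adaptive queries suffice. They give no efficient decoder, and their constant is at least exponential in $t$. For $t=2$, Choi \cite{choi} attains this bound adaptively in polynomial time.

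\textbf{Spatial Coupling.}
Our logarithmic gain comes from spatial coupling \cite{kru}, in the form used by Hahn-Klimroth and M\"uller \cite{hkm} for pooled data. Their problem is the case $t=1$ with coefficients in a fixed finite set. They decode compartments of items in order and give more weight to pools with few undecoded items, which produces a harmonic sum. Two difficulties are new in our setting. Interactions cannot be assigned to pools directly, since only inputs can be masked. Also, with arbitrary real coefficients, the decoding order must depend on magnitudes as well as on compartments.

\textbf{Other Tools.}
We also use min-hashing \cite{broder}, the subspace hashing of sparse Walsh--Hadamard transforms \cite{spright}, and the COMP group testing decoder \cite{ajs}. The idea of centering a measurement by subtracting two independent random masks is from the noise analysis in \cite{kang}.

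\subsection{Main Contributions}

Let $\rho\le\min_i|w_i|$, let $\sigma^2$ be the noise variance, and define
\[
\Gamma=K\min\{1,\rho^2/\sigma^2\},\qquad\text{with }\Gamma=K\text{ when }\sigma=0 .
\]
\begin{itemize}[leftmargin=14pt,itemsep=2pt]
\item We recover the transform from $O(Kt\log n/\log(1+\Gamma))$ non-adaptive samples in polynomial time (Theorem~\ref{thm:main}). The coefficients may cancel, may depend on the support, and need no upper bound. The support only has to satisfy an overlap condition, which holds for random supports whenever $\log^4n\le t\le n^{1-\Omega(1)}$ and $K\le\poly(n)$.
\item This bound is optimal up to a constant factor among non-adaptive algorithms at every noise level. When $\sigma^2\le K^{1-\Omega(1)}\rho^2$, it is also optimal among adaptive algorithms (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}).
\item For $K\le\poly(n)$ uniform interactions without noise, the sample complexity is $\Theta(Kn/\log K)$. In polynomial time we achieve $O(Kn/\log\log K)$ (Theorem~\ref{thm:unif}).
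\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Support & Adaptive & Noise & Samples\\
\midrule
SMT \cite{kang} & random, $\alpha\le0.409$ & no & fixed SNR, $|w_i|=\rho$ & $O(Kt\log n)$\\
FASMT \cite{erginbas} & any, no cancellation & yes & none & $O(Kt\log n)$\\
This work & random or spread & no & any $\sigma$, $|w_i|\ge\rho$ & $\Theta\big(\frac{Kt\log n}{\log(1+\Gamma)}\big)$\\
\bottomrule
\end{tabular}
\caption{Polynomial-time guarantees for $t=\Theta(n^\alpha)$, $0<\alpha<1$, and $K\le\poly(n)$.}
\end{table}

\paragraph{Notation}
Logarithms are natural unless a base is shown. A \emph{$p$-random subset} of a set contains each element independently with probability $p$. We set $0/0=0$, and real arithmetic has unit cost. Implied constants may depend on the fixed parameters $\eps$ and $\eta$ below and on nothing else. We take $n$ large in terms of these parameters, and $K\ge2$.

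\section{Understanding Assumptions: Overlap and Noise}

The first two assumptions are the support models of \cite{kang}. The third is what our main algorithm needs.

\begin{assumption}[Uniform interactions]\label{ass:unif}
Non-zero reals $w_1,\dots,w_K$ are fixed. Then $\bk_1,\dots,\bk_K$ are drawn independently and uniformly from $\{0,1\}^n$.
\end{assumption}

\begin{assumption}[Random low-degree interactions]\label{ass:low}
The sets $\bk_1,\dots,\bk_K$ are drawn independently and uniformly from $\{\bk:|\bk|\le t\}$. The $w_i$ are any non-zero reals and may depend on these sets. For a fixed $\eta\in(0,1)$, we have $\log^4n\le t\le n^{1-\eta}$ and $K\le n^{1/\eta}$.
\end{assumption}

\begin{assumption}[Spread interactions]\label{ass:spread}
The $w_i$ are any non-zero reals. For a fixed $\eps\in(0,1/2]$, we have $\log^4n\le t\le n$, $K\le n^{1/\eps}$, and
\begin{enumerate}[label=(S\arabic*),itemsep=0pt]
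\item $\eps t\le|\bk_i|\le t$ for every $i$;
\item $|\bk_i\cap\bk_j|\le\max\{1/\eps,\,tn^{-\eps}\}$ whenever $i\ne j$;
\item every input belongs to at most $\max\{1/\eps,\,Kn^{-\eps}\}$ of the sets $\bk_i$.
\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:random}
Under Assumption~\ref{ass:low}, Assumption~\ref{ass:spread} holds with $\eps=\eta^2/8$ with probability $1-O(1/K)$.
\end{lemma}

All proofs are in Appendix~\ref{app:proofs}.

\paragraph{Noise Model}
A sample at $D$ returns $\tilde f[D]=f[D]+Z$. The noise terms have mean zero and variance at most $\sigma^2$. They are independent of each other, of $f$, and of the algorithm's random choices. They need not be Gaussian. The algorithm knows $n,K,t,\eps,\sigma$, and it needs $\rho$ only when $\sigma>0$.

In \cite{kang}, independent Gaussian noise is added to the entries of each subsampled M\"obius transform. A single sample is such a transform with one entry, and our main algorithm uses no larger ones. For this algorithm, their model is therefore the Gaussian case of ours.

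\paragraph{Assumption Limitations}
Assumption~\ref{ass:spread} requires no independence. It does exclude nested interactions and interactions of very different degrees, both of which the adaptive algorithm of \cite{erginbas} allows.

\section{Algorithm Overview}

In this section and the next, Assumption~\ref{ass:spread} is in force. We set
\[
r=\lceil6/\eps^2\rceil,\quad L=\lceil2/\eps^2\rceil,\quad G=\max\{1,\lfloor\Gamma^{\eps^2/10}\rfloor\},\quad \lambda=16\eps^{-2}\log n,\quad\Lambda=4r\lambda .
\]

\begin{algorithm}[ht]
\caption{Gated Sparse M\"obius Transform}\label{alg}
\begin{algorithmic}[1]
\STATE Draw the gates and the sets $I_1,\dots,I_r$ (Section~\ref{sec:gates}).
\STATE Draw the masks for all measurements (Section~\ref{sec:meas}) and all tag rounds (Section~\ref{sec:tags}).
\STATE Sample $f$ at all these masks in one batch.
\STATE From the tag rounds, recover $(T_i,\hat w_i)$ for $i\in[K]$. Set $\cU\gets[K]$ and $\hat F\gets0$.
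\WHILE{$\cU\ne\emptyset$}
\STATE Choose $i\in\cU$ with the largest score $s_i(\cU)$, defined in \eqref{eq:score}.
\STATE $\hat\bk_i\gets\{v\in[n]:\text{the median-of-means estimate of }\E X_v\text{ is below }1/10\}$, with $X_v$ as in \eqref{eq:X}.
\STATE Set $\hat F(\hat\bk_i)\gets\hat w_i$, subtract this term from every measurement, and remove $i$ from $\cU$.
\ENDWHILE
\STATE \textbf{Output:} $\hat F$
\end{algorithmic}
\end{algorithm}

\subsection{Gates and Tags}\label{sec:gates}

For $l\in[L]$ and $v\in[n]$, draw independent $\theta_{l,v}\in[0,1]$ with $\Pr(\theta_{l,v}\le x)=x^{1/(\eps t)}$. The $l$-th \emph{chain} consists of the nested \emph{gates}
\[
C_{l,g}=\{v:\theta_{l,v}>g/G\},\qquad g=1,\dots,2G .
\]
Gates with $g\ge G$ are empty. Interaction $i$ \emph{passes} a gate $C$ if $a_i(C)=1$. Its \emph{level} in chain $l$ is $\lceil G\max_{v\in\bk_i}\theta_{l,v}\rceil\in[G]$, and it passes $C_{l,g}$ exactly when its level is at most $g$.

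Next, place each input independently into one of the disjoint sets $I_1,\dots,I_r$, with probability $\lambda/t$ for each set, or else into none. Let $I$ be the union of these sets and all the gates. The \emph{tag} of interaction $i$ is $T_i=\bk_i\cap I$. It determines $a_i(D)$ for every $D\subseteq I$.

For the analysis, sort the interactions by $|w_i|$ and cut the list into $G$ consecutive \emph{classes} whose sizes differ by at most one. A chain is \emph{balanced} if each class has at most $\nu=3K/(\eps G^2)$ members at each level.

\begin{lemma}\label{lem:design}
With probability $1-O(1/K)$, all of the following hold.
\begin{enumerate}[label=\textup{(T\arabic*)},itemsep=0pt]
\item $|T_i|\le\Lambda$ and $|T_i\cap I_u|\ge\eps\lambda/2$ for all $i\in[K]$ and $u\in[r]$.
\item $|T_i\cap T_j|<r$ whenever $i\ne j$.
\item At least one chain is balanced.
\end{enumerate}
\end{lemma}

From now on we condition on gates and sets $I_u$ with these properties. Section~\ref{sec:tags} shows how to find all the tags, together with estimates that satisfy
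\begin{equation}\label{eq:acc}
|\hat w_i-w_i|\le\tfrac14\min\{\rho,\ \sigma/\sqrt K\}\qquad\text{for all }i .
\end{equation}

\subsection{Choosing the Peeling Order}

Let $\cU\subseteq[K]$ index the interactions that have not been peeled. Define the interference at a gate, and the score of $i\in\cU$, by
\begin{equation}\label{eq:score}
V_\cU(C)=\sigma^2+\sum_{j\in\cU}\hat w_j^2\,a_j(C),\qquad
s_i(\cU)=\frac1{2GL}\sum_{l=1}^L\sum_{g=1}^{2G}\frac{\hat w_i^2\,a_i(C_{l,g})}{V_\cU(C_{l,g})}.
\end{equation}
Both can be computed from the tags and the estimates.

Suppose for a moment that $\sigma=0$ and all magnitudes are equal. Without gates, the first interaction to be peeled would have score $1/K$. With gates, take an interaction at the lowest remaining level. It shares the $d$-th gate that it passes with $O(dK/G)$ remaining interactions. Its score is then of order $\frac1K\sum_{d\le G}\frac1d$, which is the gain found in \cite{hkm}. With unequal magnitudes this order can fail, since a small coefficient at a low level is drowned out by large coefficients above it. The next lemma shows that some other interaction then has a large score.

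\begin{lemma}\label{lem:order}
Assume \textup{(T3)} and \eqref{eq:acc}. There is a constant $c=c(\eps)>0$ such that every non-empty $\cU\subseteq[K]$ satisfies
\[
\max_{i\in\cU}s_i(\cU)\ \ge\ s_*:=\frac{c\log(1+\Gamma)}{K}.
\]
\end{lemma}

\subsection{Decoding One Interaction}\label{sec:meas}

A \emph{measurement} is built from the following independent choices:
\begin{itemize}[leftmargin=14pt,itemsep=0pt]
\item a gate $C=C_{l,g}$, with $(l,g)$ uniform in $[L]\times[2G]$;
\item a $(1/t)$-random subset $D$ of $[n]$;
\item for each $u\in[r]$, two $(1/\Lambda)$-random subsets $S_u^0,S_u^1$ of $I_u$.
\end{itemize}
It combines $2^r=O(1)$ samples. By \eqref{eq:mask}, its value is
\[
Y=\sum_{z\in\{0,1\}^r}(-1)^{|z|}\,\tilde f\big[C\cup D\cup S_1^{z_1}\cup\dots\cup S_r^{z_r}\big]
=\sum_{j=1}^Kw_j\,a_j(C)\,a_j(D)\,\chi_j+Z',
\]
where $\chi_j=\prod_{u=1}^r\big(a_j(S_u^0)-a_j(S_u^1)\big)\in\{0,\pm1\}$, and $Z'$ has mean zero and variance at most $2^r\sigma^2$. Both $\chi_j$ and $\mu_j=\E\chi_j^2$ can be computed from $T_j$.

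Subtracting the peeled interactions leaves $Y_\cU=Y-\sum_{j\notin\cU}\hat w_ja_j(C)a_j(D)\chi_j$. To test whether input $v$ belongs to $\bk_i$, we use
\begin{equation}\label{eq:X}
X_v=t\,\one\{v\in D\}\cdot\frac{\hat w_i\,a_i(C)}{s_i(\cU)\,V_\cU(C)}\cdot\frac{\chi_i}{\mu_i}\cdot Y_\cU .
\end{equation}

\begin{lemma}\label{lem:decode}
Assume \textup{(T1)}, \textup{(T2)} and \eqref{eq:acc}, and fix $\cU$ and $i\in\cU$. Then $\E X_v=0$ if $v\in\bk_i$, and $\E X_v\ge1/5$ if $v\notin\bk_i$. In both cases $\E X_v^2=O(t/s_i(\cU))$.
\end{lemma}

Thus $O(t\log n/s_*)$ independent measurements identify one interaction. The same measurements serve all $K$ interactions.

\section{Tag Detection and Identification}\label{sec:tags}

Tags have only $O(\log n)$ elements, so we can afford to find them by isolation. We hash in the Fourier basis, which averages the noise over many samples. Put $p_0=\frac14(\eps/(8r))^r$ and $P=\lceil4\Lambda\log(Kn^2)\rceil$. Let $B=2^b$ be the least power of two with
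\[
B\ge\max\{4^{r+3},\,20e/p_0\}\cdot(K+\sigma^2/\rho^2),
\]
and let $\zeta=2\sigma/\sqrt B$. Then $2^r\zeta$ is at most the right side of \eqref{eq:acc}.

\paragraph{One Round}
Draw independent $(1/\Lambda)$-random subsets $J,D_1,\dots,D_P$ of $I$, and set $D_0=\emptyset$. Draw independent uniform vectors $\bh_v\in\mathbb F_2^b$ for $v\in J$. Write $\bh(A)=\sum_{v\in A}\bh_v$ and $J_\bx=\{v\in J:\langle\bh_v,\bx\rangle=1\}$, with arithmetic modulo two. Expanding $a_i(J_\bx)=\prod_{v\in T_i\cap J}\frac12\big(1+(-1)^{\langle\bh_v,\bx\rangle}\big)$ gives, for each bin $\bj\in\mathbb F_2^b$,
\begin{equation}\label{eq:wht}
\begin{split}
U_p(\bj)&:=\frac1B\sum_{\bx\in\mathbb F_2^b}(-1)^{\langle\bj,\bx\rangle}f[D_p\cup J_\bx]\\
&\phantom{:}=\sum_{i=1}^K\frac{w_i\,a_i(D_p)}{2^{|T_i\cap J|}}\,\#\{A\subseteq T_i\cap J:\bh(A)=\bj\}.
\end{split}
\end{equation}
Compute this transform from $2\lceil4\log n\rceil+1$ independent noisy copies of the samples, and let $\tilde U_p(\bj)$ be the median. For each bin with $|\tilde U_0(\bj)|>\zeta$, form
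\begin{equation}\label{eq:comp}
T=I\setminus\bigcup\{D_p:|\tilde U_p(\bj)|>\zeta\}.
\end{equation}
If $|T\cap J|=r$ and $\bh(T\cap J)=\bj$, the round \emph{reports} $T$ with value $2^r\tilde U_0(\bj)$.

\paragraph{Voting}
Run $R$ independent rounds. Keep each set that is reported at least $p_0R/2$ times, and assign it the median of its reported values.

\begin{lemma}\label{lem:tags}
Assume \textup{(T1)} and \textup{(T2)}. For a suitable $R=O(\log n)$, with probability $1-O(1/K)$ the sets kept are exactly $T_1,\dots,T_K$ and their values satisfy \eqref{eq:acc}. The procedure takes $O((K+\sigma^2/\rho^2)\log^4n)$ non-adaptive samples.
\end{lemma}

\section{Results}

Combining these components gives our main theorem.

\begin{theorem}[Noise-Robust Recovery of Spread Interactions]\label{thm:main}
Let $f$ satisfy Assumption~\ref{ass:spread}, and let $\sigma\ge0$. Algorithm~\ref{alg} takes
\[
M=O\!\left(\frac{Kt\log n}{\log(1+\Gamma)}\right)
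\]
non-adaptive samples and runs in time $O(KMn\log M)$. With probability $1-O(1/K)$, it outputs the exact support of $F$ together with values that satisfy \eqref{eq:acc}. In particular, $\hat F=F$ when $\sigma=0$. If all $|w_i|=\rho$, rounding to $\pm\rho$ gives $F$ exactly at every noise level.
\end{theorem}

The converse is a standard application of Fano's inequality. Its adaptive part is an average-case form of the lower bound in \cite{erginbas}.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\bk_1,\dots,\bk_K$ be independent and uniform over a family of $N$ sets, let all $w_i=\rho$, and let the noise be $\mathcal N(0,\sigma^2)$. A non-adaptive algorithm that finds the support with probability at least $1/2$ takes at least
\[
\frac{\frac12K\log(N/K)-\log2}{\log(1+\Gamma)}
\]
samples. For adaptive algorithms, the same holds with $K$ in place of $\Gamma$.
\end{theorem}

\begin{corollary}[Sample Complexity of Random Low-Degree Interactions]\label{cor:tight}
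Consider Assumption~\ref{ass:low} with $|w_i|\ge\rho$, Gaussian noise of any variance $\sigma^2\ge0$, and $K\to\infty$. The non-adaptive sample complexity of support recovery is $\Theta(Kt\log n/\log(1+\Gamma))$, and Algorithm~\ref{alg} attains it with failure probability $O(1/K)$. If $\sigma^2\le K^{1-\eta}\rho^2$, the sample complexity is $\Theta(Kt\log n/\log K)$, with or without adaptivity.
\end{corollary}

Our gates are unavailable for uniform interactions, because masking a single input already removes half of them. In that setting we use exhaustive search inside bins of size about $q$.

\begin{theorem}[Recovery of Uniform Interactions]\label{thm:unif}
Let $f$ satisfy Assumption~\ref{ass:unif}, and let $\sigma=0$. Let $q$ be a power of two with $\log_2K\le q\le\min\{K^{1/3},n^{1/6}\}$. Then $F$ can be computed exactly from $O(Kn/\log q)$ non-adaptive samples in time $2^{O(q)}K\poly(n)$, with probability $1-O(1/K)$.
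\end{theorem}

The smallest admissible $q$ gives $O(Kn/\log\log K)$ samples in time $\poly(K,n)$. For $K\le\poly(n)$, the largest admissible $q$ gives $O(Kn/\log K)$ samples, which matches Theorem~\ref{thm:lower} with $N=2^n$.

\section{Conclusion}

We have determined, up to constant factors, how many non-adaptive samples are needed to compute a sparse M\"obius transform with random low-degree support. The answer is the description length of the support divided by the capacity of one sample. It is attained in polynomial time, whatever the dynamic range of the coefficients.

\paragraph{Limitations}
The constants in our proofs are large, and we make no claim about performance at practical sizes. The running time is quadratic in $K$. Theorem~\ref{thm:main} does not cover $t<\log^4n$, and its noise model does not cover a deterministic tail of small coefficients. For uniform interactions the improvement is partial. The sample-optimal decoder is not polynomial time, and Theorem~\ref{thm:unif} does not reach the range $K=2^{\Theta(n)}$ treated in \cite{kang}.

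\paragraph{Future Work}
Can $O(Kn/\log K)$ non-adaptive samples be decoded in polynomial time for uniform interactions? It would also be useful to extend the method to supports that mix very different degrees.

\begin{thebibliography}{99}\small
\bibitem{kang} J.~S. Kang, Y.~E. Erginbas, L.~Butler, R.~Pedarsani, and K.~Ramchandran. Learning to understand: Identifying interactions via the M\"obius transform. \emph{NeurIPS}, 2024. arXiv:2402.02631.
\bibitem{erginbas} Y.~E. Erginbas, J.~S. Kang, E.~Polito, and K.~Ramchandran. Adaptive sparse M\"obius transforms for learning polynomials. arXiv:2602.06246, 2026.
\bibitem{grabisch} M.~Grabisch, J.-L. Marichal, and M.~Roubens. Equivalent representations of set functions. \emph{Math. Oper. Res.}, 25(2), 2000.
\bibitem{wendler} C.~Wendler, A.~Amrollahi, B.~Seifert, A.~Krause, and M.~P\"uschel. Learning set functions that are sparse in non-orthogonal Fourier bases. \emph{AAAI}, 2021.
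\bibitem{spex} J.~S. Kang et al. SPEX: Scaling feature interaction explanations for LLMs. \emph{ICML}, 2025.
\bibitem{bm} N.~H. Bshouty and H.~Mazzawi. Optimal query complexity for reconstructing hypergraphs. \emph{STACS}, 2010. arXiv:1001.0405.
\bibitem{ck} S.-S. Choi and J.~H. Kim. Optimal query complexity bounds for finding graphs. \emph{STOC}, 2008.
\bibitem{choi} S.-S. Choi. Polynomial time optimal query algorithms for finding graphs with arbitrary real weights. \emph{COLT}, 2013.
\bibitem{kru} S.~Kudekar, T.~Richardson, and R.~Urbanke. Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC. \emph{IEEE Trans. Inf. Theory}, 57(2), 2011.
\bibitem{hkm} M.~Hahn-Klimroth and N.~M\"uller. Near optimal efficient decoding from pooled data. \emph{COLT}, 2022. arXiv:2108.04342.
\bibitem{broder} A.~Z. Broder. On the resemblance and containment of documents. \emph{Compression and Complexity of Sequences}, 1997.
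\bibitem{spright} X.~Li, J.~K. Bradley, S.~Pawar, and K.~Ramchandran. SPRIGHT: A fast and robust framework for sparse Walsh--Hadamard transform. arXiv:1508.06336, 2015.
\bibitem{ajs} M.~Aldridge, O.~Johnson, and J.~Scarlett. Group testing: An information theory perspective. \emph{Found. Trends Commun. Inf. Theory}, 15(3--4), 2019.
\bibitem{erdos} P.~Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51, 1945.
\end{thebibliography}

\appendix
\section{Missing Proofs}\label{app:proofs}

We use the following consequence of Hoeffding's inequality twice. If each of $m$ independent estimates lies in a given interval with probability at least $3/4$, then their median lies in it with probability at least $1-e^{-m/8}$.

\subsection{Proof of Lemma~\ref{lem:random}}

Clearly $K\le n^{1/\eps}$. For $s\le t\le n/3$ we have $\binom n{s-1}\le\frac12\binom ns$. Hence $\Pr(|\bk_i|<t/2)\le2^{1-t/2}$. Since $t\ge\log^4n$, condition (S1) fails with probability $O(1/K)$.

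For any fixed set $A$, we have $\Pr(A\subseteq\bk_i)\le(t/n)^{|A|}\le n^{-\eta|A|}$. Let $s$ be the least integer exceeding the bound in (S2). Conditionally on $\bk_j$,
\[
\Pr(|\bk_i\cap\bk_j|\ge s)\le\binom ts n^{-\eta s}\le\big(en^{\eps-\eta}\big)^s\le n^{-\eta s/2}\le n^{-4/\eta}.
\]
The same calculation with $K$ in place of $t$ bounds the probability that a given input violates (S3). The union bound over pairs and inputs is $(K^2+n)n^{-4/\eta}=O(1/K)$. \qed

\subsection{Proof of Lemma~\ref{lem:design}}

\paragraph{Tag sizes.}
We have $\Pr(v\in C_{l,1})=1-G^{-1/(\eps t)}\le\log G/(\eps t)\le\lambda/t$. So the inputs belong to $I$ independently, each with probability at most $(r+L)\lambda/t\le\Lambda/(2t)$. By (S1), $\E|T_i|\le\Lambda/2$ and $\E|T_i\cap I_u|\ge\eps\lambda$. By Chernoff's bound, each inequality in (T1) fails with probability at most $e^{-\eps\lambda/8}=n^{-2/\eps}\le K^{-2}$. There are $O(K)$ such inequalities.

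\paragraph{Tag overlaps.}
If $|\bk_i\cap\bk_j|\le1/\eps<r$, then (T2) holds for this pair. Otherwise (S2) gives
\[
\Pr(|T_i\cap T_j|\ge r)\le(\Lambda n^{-\eps})^r\le n^{-\eps r/2}\le K^{-3},
\]
and we take a union bound over pairs.

\paragraph{Balance.}
Fix a chain $l$, a class $Q$ and a level $g$. Note that $|Q|\le2K/G$. Let $\xi_j$ indicate that $j$ has level $g$. The variable $\max_{v\in\bk_j}\theta_{l,v}$ has distribution function $x^\kappa$ with $\kappa=|\bk_j|/(\eps t)\in[1,1/\eps]$, so its density is at most $1/\eps$. Therefore $\E\sum_{j\in Q}\xi_j\le2K/(\eps G^2)$.

Given $i$ and $j$, define $\xi_j'$ like $\xi_j$, but with the maximum taken over $\bk_j\setminus\bk_i$. Put $\xi'_j=0$ if this set is empty. Then $\xi_j'$ is independent of $\xi_i$. It equals $\xi_j$ unless the maximum over $\bk_j$ is attained in $\bk_i$. Hence
\[
\Cov(\xi_i,\xi_j)=\E\big[(\xi_i-\E\xi_i)(\xi_j-\xi_j')\big]\le\frac{|\bk_i\cap\bk_j|}{|\bk_j|}.
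\]
By (S3), the sum of the right side over $i$ is at most $\max\{1/\eps,Kn^{-\eps}\}\le K^{1-\eps^2}/\eps$. So $\sum_{j\in Q}\xi_j$ has variance at most $2K^{2-\eps^2}/(\eps G)$. Apply Chebyshev's inequality with deviation $K/(\eps G^2)$, and sum over the $G^2$ pairs $(Q,g)$. The chain is unbalanced with probability at most
\[
2\eps G^5K^{-\eps^2}\le K^{-\eps^2/2}.
\]
The $L$ chains are independent, so (T3) fails with probability at most $1/K$. \qed

\subsection{Proof of Lemma~\ref{lem:order}}

By \eqref{eq:acc}, $\hat w_j/w_j\in[3/4,5/4]$. Replacing every $\hat w_j$ by $w_j$ changes each score by a factor of at most $25/9$, so we may assume $\hat w_j=w_j$. Fix a balanced chain. Write $C_g$ for its gates and $g_j$ for the level of $j$. Put $s=\max_{i\in\cU}s_i(\cU)$.

\paragraph{Energy at one level.}
For a class $Q$, let $W_Q=\max_{j\in Q}w_j^2$. For $\tau\in\mathbb Z$, define
\[
\beta_\tau=1+\sum_{Q:\,W_Q\le2^\tau}W_Q2^{-\tau}.
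\]
The classes are consecutive in sorted order. So at most one class with $W_Q>2^\tau$ has a member with $w_j^2\le2^\tau$. Balance therefore gives, at every level $g$,
\begin{equation}\label{eq:level}
\sum_{j:\,g_j=g,\ w_j^2\le2^\tau}w_j^2\ \le\ \nu\beta_\tau2^\tau .
\end{equation}

\paragraph{Grouping the gates by scale.}
Let $g_0=\min_{j\in\cU}g_j$. For $d\in[G]$, let $\cU_d$ be the set of members of $\cU$ that pass $C_{g_0+d-1}$. This gate exists because $g_0+d-1<2G$. The sets $\cU_d$ are non-empty and increase with $d$, and $\cU_d$ occupies at most $d$ levels. Put $\tau(d)=\lceil\log_2\max_{j\in\cU_d}w_j^2\rceil$. By \eqref{eq:level}, with $\tau=\tau(d)$,
\[
V_\cU(C_{g_0+d-1})\le\sigma^2+d\nu\beta_\tau2^\tau\le d\,2^\tau\big(\nu\beta_\tau+\sigma^22^{-\tau}\big).
\]
Let $\mathcal T$ be the set of values taken by $\tau(d)$, and fix $\tau\in\mathcal T$. At the first $d$ with $\tau(d)=\tau$, some $i\in\cU_d$ has $w_i^2>2^{\tau-1}$. This $i$ also passes all later gates. Keeping only the gates with $\tau(d)=\tau$ in its score gives
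\[
s\ge s_i(\cU)\ge\frac1{2GL}\sum_{d:\,\tau(d)=\tau}\frac{1}{2d\,(\nu\beta_\tau+\sigma^22^{-\tau})}.
\]
Equivalently,
\begin{equation}\label{eq:scale}
\sum_{d:\,\tau(d)=\tau}\frac1d\ \le\ 4GLs\,\big(\nu\beta_\tau+\sigma^22^{-\tau}\big).
\end{equation}

\paragraph{Summing over scales.}
We have $|\mathcal T|\le G$. Each of the $G$ classes contributes at most $2$ to $\sum_{\tau\in\mathcal T}\beta_\tau$, by summing a geometric series. Hence $\sum_{\tau\in\mathcal T}\beta_\tau\le3G$. Every $\tau\in\mathcal T$ satisfies $2^\tau\ge\rho^2$, so $\sum_{\tau\in\mathcal T}2^{-\tau}\le2/\rho^2$. Summing \eqref{eq:scale} over $\mathcal T$ and using $\sigma^2/\rho^2\le K/\Gamma$, we obtain
\[
\log(G+1)\le\sum_{d=1}^G\frac1d\le4LKs\left(\frac9\eps+\frac{2G}{\Gamma}\right).
\]
If $\Gamma\ge1$, then $G\le\Gamma$ and $G+1\ge\max\{2,\Gamma^{\eps^2/10}\}$. This gives $s=\Omega(\log(1+\Gamma)/K)$. If $\Gamma<1$, then $G=1$ and $s=\Omega(\Gamma/K)$, which suffices because $\Gamma\ge\log(1+\Gamma)$. \qed

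\subsection{Proof of Lemma~\ref{lem:decode}}

\paragraph{Orthogonality.}
The pairs $(S_u^0,S_u^1)$ are independent, so $\E\chi_j\chi_{j'}$ is a product over $u$. If $j\ne j'$, then (T2) gives some $u$ with $T_j\cap T_{j'}\cap I_u=\emptyset$. The $u$-th factors of $\chi_j$ and $\chi_{j'}$ are then independent and have mean zero. Thus $\E\chi_j\chi_{j'}=0$.

Also, $\mu_j=\prod_u2\pi_{ju}(1-\pi_{ju})$, where $\pi_{ju}=(1-1/\Lambda)^{|T_j\cap I_u|}$. By (T1), $\pi_{ju}\in[1/4,e^{-\eps/(8r)}]$. So $\mu_j$ is bounded below by a positive constant.

\paragraph{Mean.}
Write $Y_\cU=\sum_jw_j'a_j(C)a_j(D)\chi_j+Z'$, where $w_j'=w_j$ for $j\in\cU$ and $w_j'=w_j-\hat w_j$ otherwise. The $\chi_j$ are independent of $(C,D)$, so
\[
\E[\chi_iY_\cU\mid C,D]=\mu_iw_i\,a_i(C)\,a_i(D).
\]
By definition, $s_i(\cU)=\E[\hat w_i^2a_i(C)/V_\cU(C)]$. Averaging over $C$ and $D$ gives
\[
\E X_v=\frac{w_i}{\hat w_i}\,t\,\Pr(v\in D,\ \bk_i\cap D=\emptyset)
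=\frac{w_i}{\hat w_i}\Big(1-\frac1t\Big)^{|\bk_i|}\one\{v\notin\bk_i\}.
\]
For $v\notin\bk_i$, this is at least $\frac45\cdot\frac14=\frac15$.

\paragraph{Second moment.}
By \eqref{eq:acc}, $w_j^2\le2\hat w_j^2$ and $\sum_j(w_j-\hat w_j)^2\le\sigma^2$. Orthogonality then gives
\[
\E[Y_\cU^2\mid C,D]\le2\sum_{j\in\cU}\hat w_j^2a_j(C)+\sigma^2+2^r\sigma^2\le2^{r+1}V_\cU(C).
\]
Using $\chi_i^2\le1$ and $\Pr(v\in D)=1/t$, we conclude that
\[
\E X_v^2\le\frac{2^{r+1}\,t}{\mu_i^2\,s_i(\cU)^2}\,\E\left[\frac{\hat w_i^2a_i(C)}{V_\cU(C)}\right]=\frac{2^{r+1}\,t}{\mu_i^2\,s_i(\cU)},
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:tags}}

By (T1) and (T2), the tags are distinct. Fix any $T\subseteq I$. In a given round put $A=T\cap J$. Call the round \emph{clean for $T$} if $|A|\ne r$, or if all of the following hold.
\begin{enumerate}[(i),itemsep=0pt]
\item No set $A'\ne A$ contained in some $T_i\cap J$ has $\bh(A')=\bh(A)$.
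\item $|\tilde U_p(\bh(A))-U_p(\bh(A))|\le\zeta$ for $p=0,\dots,P$.
\item $T_i=I\setminus\bigcup\{D_p:a_i(D_p)=1\}$ for every $i$.
\end{enumerate}

\paragraph{Most rounds are clean.}
We have $\E2^{|T_i\cap J|}=(1+1/\Lambda)^{|T_i|}\le e$. Given $J$, two distinct sets have the same hash with probability $1/B$. So (i) fails with probability at most $eK/B\le p_0/20$.

Each noisy copy of $U_p(\bj)$ is unbiased and has variance at most $\sigma^2/B$. It is therefore within $\zeta$ of $U_p(\bj)$ with probability at least $3/4$. So (ii) fails with probability at most $(P+1)/n$.

For $v\in I\setminus T_i$ and $p\ge1$, the set $D_p$ contains $v$ and misses $T_i$ with probability at least $1/(4\Lambda)$. So (iii) fails with probability at most $Kne^{-P/(4\Lambda)}\le1/n$.

For large $n$, a round is thus clean for $T$ with probability at least $1-p_0/10$.

\paragraph{Clean rounds report correctly.}
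We claim that a round that is clean for $T$ reports $T$ if and only if $|A|=r$ and $T$ is a tag. We also claim that the reported value then has error at most $2^r\zeta$.

The set $T$ can be reported only if $|A|=r$, and only by bin $\bh(A)$. So let $|A|=r$. By (T2), at most one tag contains $A$.

Suppose that no tag contains $A$. Then $T$ is not a tag. By (i) and \eqref{eq:wht}, $U_0(\bh(A))=0$, so by (ii) the bin reports nothing.

Now suppose that $A\subseteq T_i$. Then $U_p(\bh(A))=w_i2^{-|T_i\cap J|}a_i(D_p)$. By (ii), every $D_p$ removed in \eqref{eq:comp} misses $T_i$, so the set formed by this bin contains $T_i$. There are two cases.
\begin{itemize}[leftmargin=14pt,itemsep=0pt]
\item If $T_i\cap J\ne A$, the set formed has more than $r$ elements in $J$, and the bin reports nothing. Here $T\neq T_i$, so $T$ is not a tag.
\item If $T_i\cap J=A$, then $|w_i|2^{-r}>2\zeta$ shows that $|\tilde U_p(\bh(A))|>\zeta$ exactly when $a_i(D_p)=1$. By (iii), the bin reports $T_i$, with error at most $2^r\zeta$.
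\end{itemize}
This proves both claims.

\paragraph{Voting.}
By (T1), $\eps\Lambda/8\le|T_i|\le\Lambda$. Hence
\[
\Pr(|T_i\cap J|=r)\ge\Big(\frac{|T_i|}{r\Lambda}\Big)^r\Big(1-\frac1\Lambda\Big)^{\Lambda}\ge p_0 .
\]
Call a report of $T_i$ accurate if its error is at most $2^r\zeta$. A round reports $T_i$ accurately with probability at least $0.9p_0$, and inaccurately with probability at most $0.1p_0$. By Hoeffding's inequality, except with probability $2Ke^{-\Omega(R)}$, every tag has at least $0.8p_0R$ accurate reports and at most $0.2p_0R$ inaccurate ones. Every tag is then kept, and its median satisfies \eqref{eq:acc}.

It remains to exclude the other sets. Distinct reports in one round come from distinct bins, so they have distinct sets $T\cap J$. A round therefore makes at most $n^r$ reports. Condition on one round, and let $T$ be a non-tag that it reports. The other rounds report $T$ independently, each with probability at most $0.1p_0$. So $T$ is kept with probability $e^{-\Omega(R)}$. A union bound over rounds and reports gives $Rn^re^{-\Omega(R)}$.

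Both error terms are $O(1/K)$ when $R$ is a large enough multiple of $\log n$. The number of samples is $O(RPB\log n)=O(B\log^4n)$. \qed

\subsection{Proof of Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
No mask depends on a sample value, so the algorithm is non-adaptive. By Lemmas~\ref{lem:design} and~\ref{lem:tags}, with probability $1-O(1/K)$ properties (T1)--(T3) hold, the tags are found, and \eqref{eq:acc} holds. Condition on the gates, the sets $I_u$ and the tag rounds, and assume this event.

The peeling order, with ties broken by index, depends only on the gates, the tags and the $\hat w_j$. It is therefore fixed by the conditioning, while the measurements remain independent and identically distributed. By Lemma~\ref{lem:order}, each of the $K$ pairs $(i,\cU)$ in this order has $s_i(\cU)\ge s_*$.

For each such pair and each $v\in[n]$, define $X_v$ using the true sets $\bk_j$, $j\notin\cU$. Take $\lceil8\log(nK^2)\rceil$ groups of $O(t/s_*)$ measurements each. By Lemma~\ref{lem:decode} and Chebyshev's inequality, the group size can be chosen so that each group mean is within $1/20$ of $\E X_v$ with probability at least $3/4$. The median of the group means is then within $1/20$, except with probability $1/(nK^2)$. By a union bound, all $Kn$ medians are this accurate, except with probability $1/K$.

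On this event we argue by induction along the peeling order. If the earlier sets were decoded correctly, the algorithm computes exactly the statistics just defined. The median is at most $1/20$ for $v\in\bk_i$ and at least $3/20$ for $v\notin\bk_i$. Hence $\hat\bk_i=\bk_i$.

The measurements use $O(t\log n/s_*)=O(Kt\log n/\log(1+\Gamma))$ samples. Since $t\ge\log^4n$, the tag rounds use $O(t(K+\sigma^2/\rho^2))$ samples. This is within the same bound, because $\log(1+\Gamma)=O(\log n)$ and $\sigma^2/\rho^2\le K/\Gamma\le K/\log(1+\Gamma)$. The running time is bounded in Appendix~\ref{app:time}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the algorithm's random choices so that it still succeeds with probability at least $1/2$. Let $\mathcal K=(\bk_1,\dots,\bk_K)$, and let $y=(y_1,\dots,y_M)$ be the samples. Any output is correct for at most $K^K$ of the $N^K$ equally likely values of $\mathcal K$. Fano's inequality therefore gives
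\[
\mathrm I(\mathcal K;y)\ge\tfrac12K\log(N/K)-\log2 .
\]
Given the earlier samples, $y_m$ depends on $\mathcal K$ only through a value $f[D]\in\{0,\rho,\dots,K\rho\}$. By the chain rule, $\mathrm I(\mathcal K;y)\le M\log(1+K)$, even for adaptive algorithms.

For a non-adaptive algorithm, the samples are conditionally independent given $\mathcal K$, so $\mathrm I(\mathcal K;y)\le\sum_m\mathrm I(\mathcal K;y_m)$. For a fixed $D$, the variable $f[D]/\rho$ is binomial with variance at most $K/4$. When $\sigma>0$, the Gaussian maximum-entropy bound gives $\mathrm I(\mathcal K;y_m)\le\frac12\log(1+K\rho^2/(4\sigma^2))$. Together, the two bounds give $\mathrm I(\mathcal K;y)\le M\log(1+\Gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The upper bound follows from Lemma~\ref{lem:random} and Theorem~\ref{thm:main}. For the lower bound, $N\ge\binom nt\ge n^{\eta t}$ and $\log K=O(\log n)$, so $\log(N/K)=\Omega(t\log n)$. Finally, $\sigma^2\le K^{1-\eta}\rho^2$ implies $\Gamma\ge K^\eta$.
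\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
We may assume that $K$ is large, and hence that $q$ and $n$ are large. We use the aliasing identity of \cite[Lemma 4.1]{kang}. A set $J$ of inputs sorts the interactions into bins according to $\bk_i\cap J$. For any $D$, put
\[
U_D(A)=\sum_{i:\,\bk_i\cap J=A}w_ia_i(D),\qquad A\subseteq J .
\]
Then $f[D\cup J']=\sum_{A\subseteq J\setminus J'}U_D(A)$ for all $J'\subseteq J$. So these $2^{|J|}$ samples give every $U_D(A)$ by M\"obius inversion. We also use Chernoff's bound in the form $\Pr(X\ge x)\le2^{-x}$, valid for a sum $X$ of independent indicators and $x\ge6\E X$.

Let $b=\lceil\log_2K\rceil$ and $\ell=36q^3/\log_2q$. Choose disjoint sets $A_1,A_2\subseteq[n]\setminus[b]$ with
\[
|A_1|=\lceil48q/\log_2q\rceil,\qquad|A_2|=\lceil2\ell\rceil .
\]
Choose $I\supseteq[b]\cup A_1\cup A_2$ with $\sqrt n\le|I|=O(\sqrt n)$.

\emph{Step 1: tags.}
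Choose $2b$ disjoint sets $J$ of $b+1$ inputs each, all outside $I$. For each $J$, an interaction is alone in its bin with probability at least $1/2$, independently across these sets. So every interaction is alone at least once, except with probability $1/K$.

In every bin, compute $U_\emptyset$ and $U_{\{v\}}$ for $v\in I$. Accept the bin if $U_\emptyset\ne0$ and every $U_{\{v\}}$ lies in $\{0,U_\emptyset\}$. An empty bin is rejected. A bin with one member $i$ is accepted and reveals $w_i$ and $\bk_i\cap I$.

Consider a bin with members $i\ne j$, and possibly others. The set $\{0,w_i,w_j,w_i+w_j\}$ has at least three elements. So, given the bits of the other members, each $v\in I$ causes rejection with probability at least $1/4$, independently. The probability that some such bin is accepted, or that two tags coincide, is at most
\[
O(Kb)\,(3/4)^{\sqrt n}+K^22^{-\sqrt n}=O(1/K).
\]
We thus learn all pairs $(\bk_i\cap I,w_i)$ from $O(Kb\sqrt n)=O(Kn^{2/3})$ samples. The probabilities in the next two steps are computed without conditioning on this success.

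\emph{Step 2: fine bins.}
Form \emph{fine bins} from the first $b-\log_2q$ inputs. Each has expected size at most $q$. Except with probability $2K2^{-6q}=O(1/K)$, all have size at most $6q$. Condition on such an assignment to fine bins.

Call a fine bin \emph{solvable} if no non-zero vector $z$, indexed by its members and with entries in $\{0,\pm1\}$, satisfies $\sum_iz_iw_ia_i(\{u\})=0$ for all $u\in A_1$. Following \cite{ck}, we apply the Littlewood--Offord bound of Erd\H{o}s \cite{erdos}. It states that a uniformly random subset sum of $s$ non-zero reals takes any given value with probability at most $2^{-s}\binom s{\lfloor s/2\rfloor}\le\min\{1/2,s^{-1/2}\}$. Treat separately the vectors $z$ with at most $\sqrt q$ non-zero entries and those with more. A fine bin is unsolvable with probability at most
\[
(13q)^{\sqrt q}\,2^{-|A_1|}+3^{6q}\,q^{-|A_1|/4}\le1/\log_2q .
\]
These events are independent across fine bins. The decoder can test solvability from the tags and the values.

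For all $u\in A_1$ and $v\in[n]$, compute $U_{\{u,v\}}$ in every fine bin. For fixed $v$, these numbers are the sums $\sum_iw_ia_i(\{u\})x_i$ with $x_i=a_i(\{v\})\in\{0,1\}$. In a solvable bin they determine the $x_i$, and we find the $x_i$ by exhaustive search. This recovers every interaction in a solvable bin.

\emph{Step 3: coarse bins.}
Form \emph{coarse bins} from the first $b-3\log_2q$ inputs. Each is a union of $q^2$ fine bins. By Chernoff's bound, except with probability $O(1/K)$, every coarse bin contains at most $6q^2/\log_2q$ unsolvable fine bins. It then contains at most $\ell$ unrecovered interactions.

So far, Steps 2 and 3 have conditioned only on the inputs in $[b]\cup A_1$. The vectors $(a_i(\{u\}))_{u\in A_2}$ of the unrecovered interactions are therefore independent and uniform. Within one coarse bin they are linearly independent over $\mathbb F_2$, and hence over $\mathbb R$, except with probability $2^{\ell-|A_2|}\le K^{-2}$. A union bound covers all coarse bins.

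For all $u\in A_2$ and $v\in[n]$, compute $U_{\{u,v\}}$ in every coarse bin and subtract the recovered interactions. For each $v$, the remaining bits $a_i(\{v\})$ are the unique solution of a linear system.

Steps 2 and 3 take
\[
O\big(n(|A_1|K/q+|A_2|K/q^3)\big)=O(Kn/\log q)
\]
samples, and Step 1 is within this bound. All masks are fixed in advance. The running time is $2^{O(q)}K\poly(n)$.
\end{proof}

\section{Worst-Case Time Complexity}\label{app:time}

We bound the running time of Algorithm~\ref{alg}. If voting does not return exactly $K$ sets, the algorithm stops. Note that $M=\Omega(K)$, $B\le M$ and $G\le n$.

\paragraph{Computing Masks and Tags}
Each mask takes $O(n\log M)$ operations to write down. The fast Walsh--Hadamard transforms take $O(M\log M)$ operations in total. Forming the sets \eqref{eq:comp} and sorting the reports takes $O(Mn\log M)$.

\paragraph{Computing Scores}
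All scores for one set $\cU$ take $O(KG)$ operations, once the levels are known. The whole order takes $O(K^2n)$.

\paragraph{Peeling}
For each interaction and each measurement, updating the $n$ statistics and subtracting the decoded term takes $O(n)$ operations. Peeling therefore takes $O(KMn)$, and the total running time is $O(KMn\log M)$.

\end{document}
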